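# Noise-Adaptive Query Complexity Bounds for Nonsmooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to minimize a convex function in $d$ dimensions when its Lipschitz constant may enter the bound only logarithmically. With exact gradients, $\tilde{\mathcal O}(d)$ queries suffice. Noise of variance $\tilde\sigma^2$ forces $\Omega(S)$ queries, where $S=\tilde\sigma^2D^2/\varepsilon^2$, $D$ is the diameter and $\varepsilon$ is the accuracy. Marsden, O'Carroll, Sidford and Zhang obtained $\tilde{\mathcal O}(d+dS)$ and left open whether $\tilde{\mathcal O}(d+S)$ is achievable. We prove that it is not. For $S$ between a large constant and $d^2$, every randomized algorithm needs $\Omega(dS^{1/7}/\log d)$ queries, even under additive Gaussian noise with known covariance. We also improve the upper bound to $\tilde{\mathcal O}(d+d\sqrt S+S)$, with high probability and under finite variance alone. This is optimal up to logarithms when $S\ge d^2$. Both results rest on the fact that gradient noise acts through its inner product with a displacement.

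## 1 Introduction

Stochastic gradient descent minimizes a $G$-Lipschitz convex function on a domain of diameter $D$ with $\mathcal O((G^2+\tilde\sigma^2)D^2/\varepsilon^2)$ queries [1]. This guarantee barely improves when the noise level $\tilde\sigma$ falls below $G$. Yet $G$ can be much larger than $\tilde\sigma$, for example when the objective contains an exact penalty or its variables are badly scaled.

Zhang, Zhang and Mo [2] address this regime for online gradient descent. They split the regret into a sum of squared gradient norms and the martingale $\sum_t\langle\xi_t,x^\star-x_t\rangle$, where $\xi_t$ is the noise. The martingale sees the noise only in the direction of a fixed comparator, so an exponential supermartingale bounds it without reference to $G$. The other half of their bound is still quadratic in $G$.

Can the polynomial dependence on $G$ be removed altogether? Without noise, cutting-plane methods remove it and use $\mathcal O(d\log(GD/\varepsilon))$ queries [1]. With noise, the two classical lower bounds are $\Omega(d)$ and $\Omega(S)$. For smooth objectives, the deterministic and statistical costs simply add [3]. Marsden, O'Carroll, Sidford and Zhang [4] proved that they also add for nonsmooth objectives if the noise is spread evenly over all directions. Under a variance bound alone, they obtained $\tilde{\mathcal O}(d+dS)$ and left the following question open.

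> Do $\tilde{\mathcal O}(d+S)$ queries suffice for every oracle of bounded variance?

We answer this question negatively and show that the interaction between $d$ and $S$ is nevertheless weaker than a product. Our contributions are the following.

- **An improved upper bound.** We give an algorithm that uses $\tilde{\mathcal O}(d+d\sqrt S+S)$ queries. For $S\ge1$, this improves the bound of [4] by a factor of order $\min\{d,\sqrt S\}$. We keep the fixed-comparator martingale of [2] and control the gradient-norm sum by occasional cuts.
- **A lower bound that rules out additivity.** We prove that $\Omega(dS^{1/7}/\log d)$ queries are necessary. At $S=d$, the complexity is therefore at least $d^{8/7}$ up to logarithms, whereas the additive bound would be nearly linear.

The exact exponent of $S$ in the interaction term remains undetermined.

## 2 Related Work

### 2.1 High-probability bounds and directional noise

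Das et al. [5] and Liu [6] sharpen the analysis of clipped gradient methods by separating total noise from directional noise. Zhang et al. [7] study which of the two governs the confidence term. Any dimension-free guarantee for nonsmooth convex objectives must retain a term of order $GD/\sqrt T$ after $T$ queries, even without noise [1]. To handle heavy tails, we use median-of-means estimation [1, 8] and the truncation around a preliminary estimate of Nazin et al. [9].

### 2.2 Cutting-plane methods with noisy gradients

Feldman, Guzmán and Vempala [10] analyze the center-of-gravity method with approximate gradients. Sidford and Zhang [11] use stochastic cutting planes in the quantum setting. The closest work is [4], whose $\tilde{\mathcal O}(d+dS)$ bound is the best we know with polylogarithmic dependence on $G$. Our algorithm combines cuts with continuous exponential weights, which under a Gaussian prior is closely related to gradient descent [12].

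### 2.3 Oracle lower bounds

Our hard function is the maximum of a Nemirovski-type chain [13] and a barrier defined by a random matrix. This architecture is due to Marsden, Sharan, Sidford and Valiant [14], as is the idea of forcing many robustly independent queries through the barrier. They used it against algorithms with limited memory. Our algorithms have unlimited memory, and noise hides the matrix. For this to be useful, the noise must occupy few coordinates while the barrier has order $d$ rows.

## 3 Problem Setup

### 3.1 The Oracle Protocol

The learner knows a set $\mathcal K\subset\mathbb R^d$ and the parameters below. It adaptively queries points $x$ and receives $\nabla f(x)+\xi$. Here $\nabla f(x)$ is a fixed choice of subgradient of the unknown objective $f$. After at most $T$ queries, it outputs $\hat x$. Norms are Euclidean unless marked otherwise. We write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$ and $[a]_+=\max\{a,0\}$.

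### 3.2 Performance Metrics

Let $x^\star$ minimize $f$ on $\mathcal K$, and let $0<\varepsilon\le GD$. The learner *succeeds* if $f(\hat x)-f(x^\star)\le\varepsilon$. We count queries and do not restrict computation. The notation $\tilde{\mathcal O}$ hides powers of
$$L=\log\frac{2d(G+\tilde\sigma)D}{\varepsilon\delta},$$
where $\delta$ is the failure probability.

### 3.3 Assumptions

**Assumption 1 (Domain).** $\mathcal K$ is convex and compact, has nonempty interior, and has diameter at most $D$.

**Assumption 2 (Objective).** $f$ is convex, and $\|\nabla f(x)\|\le G$ on $\mathcal K$.

**Assumption 3 (Finite-Variance Oracle).** Conditionally on the past and the current query,
$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\tilde\sigma^2,\qquad \mathbb E\langle\xi,v\rangle^2\le\sigma^2\quad\text{for every unit vector }v,$$
where $\sigma\le\tilde\sigma$.

We put
$$S=\frac{\tilde\sigma^2D^2}{\varepsilon^2},\qquad s=\frac{\sigma^2D^2}{\varepsilon^2}.$$
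The plain bounded-variance model is the case $s=S$.

## 4 Main Results

Each theorem is followed by a discussion and a proof sketch. Appendices A–D contain the full proofs.

### 4.1 Noise-Adaptive High-Probability Upper Bound

Rescale so that $D=1$, and fix $x_0\in\mathcal K$. The algorithm maintains a density $\rho_t$ on $\mathcal K$, starting from $\rho_1(u)\propto e^{-d\|u-x_0\|^2/2}$. It has two slopes $\lambda<\mu$ and two batch sizes $b_1\le b_2$, specified in Appendix B. Iteration $t$ proceeds as follows.

1. Let $x_t$ and $\Sigma_t$ be the mean and covariance of $\rho_t$. Compute a coarse *pilot* estimate $\tilde g_t$ of $\nabla f(x_t)$.
2. If $\|\tilde g_t\|_{\Sigma_t}\le2/\mu$, call the iteration a *tilt* and set $(\eta_t,b)=(\lambda,b_1)$. Otherwise call it a *cut* and set $(\eta_t,b)=(\mu,b_2)$.
3. Let $g'_t$ be the average of $b$ fresh gradients at $x_t$. Set $g_t=g'_t$ if $\|g'_t-\tilde g_t\|\le d/\eta_t$, and $g_t=\tilde g_t$ otherwise.
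4. Set $\rho_{t+1}\propto\rho_te^{-\ell_t}$, where
$$\ell_t(u)=\begin{cases}\lambda\langle g_t,u-x_t\rangle&\text{in a tilt},\\ \mu\,[\langle g_t,u-x_t\rangle]_+&\text{in a cut}.\end{cases}$$

The output is the average of the points $x_t$ over the tilts.

**Theorem 1 (Noise-Adaptive Query Complexity).** *Under Assumptions 1–3, for every $\delta\in(0,1)$, the algorithm succeeds with probability at least $1-\delta$ and uses*
$$\mathcal O\big((d+d\sqrt s+S)\,L^2\big)$$
*queries.*

The first and last terms are the classical deterministic and statistical costs. The middle term depends only on the directional noise. If $\sigma^2=\mathcal O(\tilde\sigma^2/d)$, then $d\sqrt s=\mathcal O(\sqrt{dS})=\mathcal O(d+S)$, and we recover the additive rate of [4] for evenly spread noise. The algorithm uses exact moments of $\rho_t$, and we make no claim about its running time.

**Proof sketch.** (The full proof is in Appendix B.) We track the relative entropy to $\rho_t$ from a fixed distribution supported near $x^\star$. Suppose the threshold between tilts and cuts is of order $K\varepsilon$.

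A tilt is linear in the gradient, so its noise averages out along the comparator direction. Its second-order cost involves $\|\nabla f(x_t)\|_{\Sigma_t}=\mathcal O(K\varepsilon)$ in place of $G$. The tilts use $\tilde{\mathcal O}(dK^2+S)$ queries in total.

A cut is nonlinear, so its noise does not average out. However, it needs directional accuracy only of order $K\varepsilon$, and it lowers the potential by a constant. The cuts therefore use $\tilde{\mathcal O}(ds/K^2)$ further queries. We balance the two costs with $K^2=1+\sqrt s$.

### 4.2 Information-Theoretic Lower Bound

**Theorem 2 (Dimension and Noise Interact).** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal K$ be a Euclidean ball of diameter $D$, and suppose that $GD/\varepsilon\ge d^2$ and $\min\{s,d\}\ge C$. Every randomized algorithm that succeeds with probability at least $2/3$ on all instances satisfying Assumptions 1–3 needs*
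$$T\ge c\,\frac{d}{\log d}\,\min\big\{s^{1/4},\,S^{1/7},\,d^{1/3}\big\}.$$
*This holds for piecewise-linear objectives with i.i.d. additive Gaussian noise of known covariance. It also holds if the queries and the output may lie anywhere in $\mathbb R^d$.*

The hard objectives are $G$-Lipschitz on all of $\mathbb R^d$ and have a global minimizer in $\mathcal K$. The theorem thus covers the unconstrained formulation as well. Since the noise is Gaussian, the obstruction is unrelated to heavy tails.

**Proof sketch.** (The full proof is in Appendix C.) Write $x=(u,y)\in\mathbb R^n\times\mathbb R^p$, with $p=\Theta(k^3)$ and $n\ge d/2$. Only the $y$-coordinates are noisy. The objective contains a gate $\|Mu-By\|_\infty$, where $B$ is a hidden Gaussian matrix. Below the gate lies a chain of $k$ affine functions of $y$, which become visible one at a time.

To descend the chain, the learner must pass the gate at $k/2$ robustly independent values of $y$. Each new direction requires a prediction of $By$ in all $n$ rows. The noise is large enough that $k$ observations of a row do not allow such predictions. The only other information in a response is the identity of the active affine piece, which has $\mathcal O(\log d)$ bits. A union bound over these identities gives $T\log d=\Omega(nk)$. The instance has $s=\Theta(k^4)$ and $S=\Theta(k^7)$.

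### 4.3 Corollaries

**Corollary 1 (The Additive Bound Fails).** *In the bounded-variance model, let $\mathcal K$ be a ball, $GD/\varepsilon=d^2$, $\delta=1/3$ and $C\le S\le d^2$. The optimal number of queries $T^\star$ satisfies*
$$\Omega\big(dS^{1/7}/\log d\big)\le T^\star\le\mathcal O\big(d\sqrt S\log^2d\big).$$
*In particular, no algorithm has query complexity $\tilde{\mathcal O}(d+S)$.*

**Corollary 2 (The Statistical Rate).** *If $S\ge d^2$, then $\mathcal O(SL^2)$ queries suffice.*

This matches the classical $\Omega(S)$ bound for the bounded-variance model [1], up to logarithms.

**Corollary 3 (Strongly Convex Objectives).** *If $f$ is also $\alpha$-strongly convex, then success with probability $1-\delta$ is possible with*
$$\tilde{\mathcal O}\Big(d+\frac{d\sigma}{\sqrt{\alpha\varepsilon}}+\frac{\tilde\sigma^2}{\alpha\varepsilon}\Big)$$
*queries.*

## 5 Conclusion

In nonsmooth convex optimization, the cost of noise cannot in general be added to the cost of a cutting-plane method. A term involving both is necessary. That term is at most $\tilde{\mathcal O}(d\sqrt S)$, so at high accuracy the query complexity depends polynomially on neither $G$ nor $d$. It remains to locate the exponent between $1/7$ and $1/2$ for total noise, and between $1/4$ and $1/2$ for directional noise.

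## Appendix A. Auxiliary Lemmas

### A.1 Log-Concave Distributions

We use the following published facts.

- Linear images of log-concave distributions are log-concave.
- A real log-concave variable $W$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(W\ge0)\ge1/e$ and $\mathbb P(|W|>t)\le e^{1-t}$ [15, Section 5].
- If $V$ is convex, a density proportional to $e^{-d\|u-x_0\|^2/2-V(u)}$ on a convex body has covariance at most $I/d$ [16].

**Lemma 1.** *Let $Z$ be log-concave with mean zero and standard deviation $a$.*

*(a) If $a\le1/2$, then $\log\mathbb Ee^Z\le6a^2$.*

*(b) If $a\ge1$, then $\mathbb Ee^{-[Z]_+}\le0.97$.*

*Proof.* Integrating the tail bound gives $\mathbb E|Z|^j\le e\,j!\,a^j$. Hence $\mathbb Ee^Z\le1+e\sum_{j\ge2}a^j\le1+6a^2$, which proves (a).

In (b), the density of $Z$ is at most $1$, so $\mathbb P(Z\ge1/5)\ge1/e-1/5$. Therefore $\mathbb E[1-e^{-[Z]_+}]\ge(1/e-1/5)(1-e^{-1/5})>0.03$. ∎

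**Lemma 2.** *Let $\rho\propto e^{-d\|u-x_0\|^2/2-V(u)}$ on $\mathcal K$, with $V$ convex. Let $x$ and $\Sigma$ be its mean and covariance. For every $v$,*
$$\|v\|_\Sigma\le\frac{\|v\|}{\sqrt d},\qquad\log\mathbb E_{u\sim\rho}\,e^{\langle v,u-x\rangle}\le\frac{\|v\|^2}{2d}.$$

*Proof.* The first claim is the covariance bound. The left side of the second vanishes at $v=0$, as does its gradient. Its Hessian at $v$ is the covariance of the density proportional to $\rho(u)e^{\langle v,u\rangle}$. That density has the same form as $\rho$, so the Hessian is at most $I/d$. ∎

### A.2 The Pilot Estimate

**Lemma 3.** *Let $r>0$, and let $b,m$ be positive integers with $\tilde\sigma^2/b\le r^2$. From $36bm$ queries at $x$, one can compute $\tilde g$ such that $\|\tilde g-\nabla f(x)\|\le r$ with probability at least $1-e^{-m/8}$.*

*Proof.* Form $m$ averages of $36b$ responses each. By Chebyshev's inequality, each is within $r/3$ of $\nabla f(x)$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half have this property, except with probability $e^{-m/8}$.

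Return an average that is within $2r/3$ of more than half of the averages, or any average if there is none. On the event above, such an average exists. It is within $2r/3$ of an accurate one, because two majorities intersect. ∎

### A.3 An Exponential Supermartingale

**Lemma 4.** *Let $(\mathcal G_t)$ be a filtration, and let $X_t$ be $\mathcal G_{t+1}$-measurable with $|X_t|\le a$. Put $m_t=\mathbb E[X_t+X_t^2/a\mid\mathcal G_t]$. With probability at least $1-\delta$, for all $t$ simultaneously,*
$$\sum_{r\le t}X_r\le\sum_{r\le t}m_r+a\log(1/\delta).$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E[e^{X_t/a}\mid\mathcal G_t]\le e^{m_t/a}$. Thus $\exp(\sum_{r\le t}(X_r-m_r)/a)$ is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality. ∎

### A.4 Coordinates Reachable from a Subspace

**Lemma 5.** *Let $U\subset\mathbb R^p$ be a subspace of dimension at most $k$. Let $A(U)$ be the set of $q\in[p]$ for which some $y\in\mathbb R^p$ satisfies*
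$$\|y\|_1\le5k^2,\qquad y_q\ge\tfrac12,\qquad\operatorname{dist}(y,U)\le\tfrac14.$$
*Then $|A(U)|\le60k^3$.*

*Proof.* Choose a witness $y^q$ for each $q\in A=A(U)$, and form the matrix $(y^q_l)_{l,q\in A}$. Every column has $\ell_1$ norm at most $5k^2$. Hence the set $A'$ of rows with $\ell_1$ norm at most $10k^2$ satisfies $|A'|\ge|A|/2$.

Let $Y$ be the principal submatrix on $A'$. The squared operator norm is at most the product of the largest absolute row sum and the largest absolute column sum. So $\|Y\|_{\rm op}\le\sqrt{50}\,k^2$.

Let $P$ be the orthogonal projector in $\mathbb R^{A'}$ onto the restriction of $U$ to the coordinates in $A'$. Its rank is at most $k$, and every column of $(I-P)Y$ has norm at most $1/4$. Therefore
$$\frac{|A'|}2\le\operatorname{tr}Y=\operatorname{tr}(PY)+\operatorname{tr}((I-P)Y)\le\sqrt{50}\,k^3+\frac{|A'|}4.$$
This gives $|A|\le8\sqrt{50}\,k^3\le60k^3$. ∎

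## Appendix B. Proof of Theorem 1

Let $D=1$. We prove an error bound of $111\varepsilon$. Running the algorithm with $\varepsilon/111$ then gives the theorem.

**Parameters.** Set
$$\kappa=\frac1{200},\qquad\theta^2=\varepsilon^2+\varepsilon\sigma,\qquad\lambda=\frac{\kappa^2\varepsilon}{\theta^2},\qquad\mu=\frac\kappa\theta,$$
$$b_1=1+\Big\lfloor\frac{\tilde\sigma^2}{d\theta^2}\Big\rfloor,\qquad b_2=b_1+\Big\lceil\frac{\sigma^2}{\theta^2}\Big\rceil,\qquad H=d\log\frac G\varepsilon+\frac d2+6d\log\frac2\delta.$$
Since $\theta\ge\varepsilon$, we have $\lambda\le\kappa\mu$, $\mu\varepsilon\le\kappa$ and $\lambda\varepsilon\le1\le H$.

The algorithm stops after $N_1=\lceil H/(\lambda\varepsilon)\rceil$ tilts. If it first completes $N_2=\lceil23000H\rceil$ cuts, it aborts and returns $x_0$.

The pilot is given by Lemma 3 with $r=\theta\sqrt d$, $b=b_1$ and $m=\lceil8\log(2(N_1+N_2)/\delta)\rceil$. Write $\nabla_t=\nabla f(x_t)$, and call a pilot *accurate* if $\|\tilde g_t-\nabla_t\|\le\theta\sqrt d$. All pilots are accurate with probability at least $1-\delta/2$.

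Every $\ell_t$ is convex, so Lemma 2 applies to every $\rho_t$. An accurate pilot therefore satisfies $\|\tilde g_t-\nabla_t\|_{\Sigma_t}\le\theta\le1/\mu$. It follows that
$$\|\nabla_t\|_{\Sigma_t}\le3/\mu\ \text{ in a tilt},\qquad\|\nabla_t\|_{\Sigma_t}\ge1/\mu\ \text{ in a cut}.\tag{T1.1}$$

**The potential.** Let $\mathcal K^\star=x^\star+(\varepsilon/G)(\mathcal K-x^\star)\subset\mathcal K$, and put $\Delta_t=f(x_t)-f(x^\star)\ge0$. For $u\in\mathcal K^\star$, convexity gives
$$\langle\nabla_t,u-x_t\rangle\le f(u)-f(x_t)\le\varepsilon-\Delta_t.\tag{T1.2}$$

Let $\pi$ be $\rho_1$ conditioned on $\mathcal K^\star$, and let $\bar u$ be its mean. Both are deterministic. Define $\Phi_t=\mathrm{KL}(\pi\,\|\,\rho_t)\ge0$. The density $\rho_1$ varies by a factor of at most $e^{d/2}$ on $\mathcal K$, so
$$\Phi_1=-\log\rho_1(\mathcal K^\star)\le d\log(G/\varepsilon)+d/2.$$
The update rule gives
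$$\Phi_{t+1}-\Phi_t=\mathbb E_\pi\ell_t+\log\mathbb E_{\rho_t}e^{-\ell_t}.\tag{T1.3}$$
In the next three steps, suppose that the pilot of iteration $t$ is accurate, and write $\xi_t=g_t-\nabla_t$.

**A tilt.** Under $\rho_t$, the variable $-2\lambda\langle\nabla_t,u-x_t\rangle$ is centered and log-concave. By (T1.1), its standard deviation is at most $6\lambda/\mu\le6\kappa<1/2$. The Cauchy–Schwarz inequality, Lemma 1(a) and Lemma 2 give
$$\begin{aligned}\log\mathbb E_{\rho_t}e^{-\ell_t}&\le\tfrac12\log\mathbb E_{\rho_t}e^{-2\lambda\langle\nabla_t,u-x_t\rangle}+\tfrac12\log\mathbb E_{\rho_t}e^{-2\lambda\langle\xi_t,u-x_t\rangle}\\&\le108\frac{\lambda^2}{\mu^2}+\frac{\lambda^2\|\xi_t\|^2}d.\end{aligned}$$
Since $\lambda/\mu^2=\varepsilon$, equations (T1.2) and (T1.3) yield
$$\Phi_{t+1}-\Phi_t\le-\lambda\Delta_t+109\lambda\varepsilon+X_t,\qquad X_t:=\lambda\langle\xi_t,\bar u-x_t\rangle+\frac{\lambda^2\|\xi_t\|^2}d.\tag{T1.4}$$

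**A cut.** By (T1.2),
$$\mathbb E_\pi\ell_t\le\kappa+\mu\,\mathbb E_\pi|\langle\xi_t,u-x_t\rangle|.$$
The map $z\mapsto e^{-[z]_+}$ is $1$-Lipschitz, and $\log w\le w-1$. Hence (T1.1) and Lemma 1(b) give
$$\log\mathbb E_{\rho_t}e^{-\ell_t}\le-0.03+\mu\,\mathbb E_{\rho_t}|\langle\xi_t,u-x_t\rangle|.$$
Adding the two bounds,
$$\Phi_{t+1}-\Phi_t\le\kappa-0.03+X_t,\qquad X_t:=\mu\,(\mathbb E_\pi+\mathbb E_{\rho_t})|\langle\xi_t,u-x_t\rangle|.\tag{T1.5}$$

**The noise terms.** Let $\mathcal G_t$ contain everything up to and including the pilot of iteration $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. The type of the iteration and the accuracy of its pilot are $\mathcal G_t$-measurable.

The untruncated error $\xi'_t=g'_t-\nabla_t$ satisfies $\mathbb E_t\xi'_t=0$ and $\mathbb E_t\|\xi'_t\|^2\le d\theta^2$. In a cut, its variance in every unit direction is at most $\theta^2$. We also have $\mathbb E_t\|g'_t-\tilde g_t\|^2\le2d\theta^2$. The truncation rule therefore gives
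$$\mathbb E_t\|\xi_t-\xi'_t\|\le\frac{2d\theta^2}{d/\eta_t}=2\eta_t\theta^2,\qquad\mathbb E_t\|\xi_t\|^2\le2d\theta^2,\qquad\eta_t\|\xi_t\|\le d+\eta_t\theta\sqrt d\le2d.$$
The second bound holds because $\xi_t$ equals either $\xi'_t$ or $\tilde g_t-\nabla_t$.

In both types of iteration, it follows that $|X_t|\le3\eta_t\|\xi_t\|\le6d$ and $\mathbb E_tX_t^2/(6d)\le3\eta_t^2\theta^2$. Moreover, $\mathbb E_tX_t\le4\lambda^2\theta^2$ in a tilt, and $\mathbb E_tX_t\le2\mu\theta+4\mu^2\theta^2$ in a cut. With $a=6d$, the quantity $m_t$ of Lemma 4 thus satisfies
$$m_t\le7\lambda^2\theta^2\le\lambda\varepsilon\ \text{ in a tilt},\qquad m_t\le2\kappa+7\kappa^2\le3\kappa\ \text{ in a cut}.\tag{T1.6}$$

**The error.** Set $X_t=0$ if the pilot is inaccurate or the algorithm has stopped. Apply Lemma 4 with failure probability $\delta/2$. With probability at least $1-\delta$, its conclusion holds and all pilots are accurate.

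On this event, sum (T1.4) and (T1.5) over any initial segment of iterations. Using (T1.6), $\Phi_t\ge0$ and $4\kappa-0.03=-0.01$, we obtain
$$\lambda\sum_{\text{tilts}}\Delta_t+\frac{\#\text{cuts}}{100}\le H+110\lambda\varepsilon N_1\le111\lambda\varepsilon N_1\le222H.$$
The number of cuts therefore stays below $N_2$, and the algorithm completes $N_1$ tilts. Their average gap is at most $111\varepsilon$. By convexity, the same bound holds for the output.

**The number of queries.** We have $H=\mathcal O(dL)$, $m=\mathcal O(L)$ and $N_1+N_2=\mathcal O(H\theta^2/\varepsilon^2)$. Also $\theta^2/\varepsilon^2=1+\sqrt s$ and $\sigma^2/\theta^2\le\sqrt s$. On every run, the number of queries is at most
$$(N_1+N_2)(36m+1)b_1+N_2\Big\lceil\frac{\sigma^2}{\theta^2}\Big\rceil=\mathcal O\Big(dL^2\Big(1+\sqrt s+\frac Sd\Big)\Big).\qquad∎$$

## Appendix C. Proof of Theorem 2

Let $k$ be the largest even integer satisfying
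$$10^5k^4\le s,\qquad1.2\cdot10^8\,k^7\le S,\qquad2400k^3\le d.$$
For large enough $C$, we have $k\ge2$ and $k=\Omega(\min\{s^{1/4},S^{1/7},d^{1/3}\})$. Put $p=1200k^3$ and $n=d-p\ge d/2$. We show that no algorithm with
$$T\le\frac{nk}{8\log(4d)}\tag{T2.1}$$
has the required success probability. We may assume that it makes exactly $T$ queries on every sequence of responses. We regard its output as query $T+1$, which receives no response.

Rescaling the variables and the objective preserves $s$, $S$ and $GD/\varepsilon$. We may therefore take $\mathcal K$ to be the ball of radius $3k^{3/2}$ about the origin, and $\varepsilon=k/2$.

### C.1 The Hard Instance

Set $\beta=26k$ and $M=\beta\sqrt{10np}$. Draw the rows $b_1,\dots,b_n$ of $B$ independently from $\mathcal N(0,\beta^2I_p)$. Independently, draw $q_1,\dots,q_k$ i.i.d. uniformly from $[p]$. For $x=(u,y)\in\mathbb R^n\times\mathbb R^p$, let $f(x)$ be the maximum of the following affine pieces:

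- *gate pieces* $\pm(Mu_i-\langle b_i,y\rangle)$ for $i\in[n]$;
- *fence pieces* $-4kp\,y_l$ for $l\in[p]$, and $\frac1k\sum_ly_l-2k$;
- *chain pieces* $h_j(y)=2k-j-y_{q_j}$ for $j\in[k]$.

There are at most $2d$ pieces. Fix an ordering of them. The *label* of a query is the index of the first piece attaining the maximum. The oracle returns the gradient of that piece plus noise $(0,\zeta)$, where $\zeta\sim\mathcal N(0,k\beta^2I_p)$.

Here $D^2/\varepsilon^2=144k$, so $k\beta^2D^2/\varepsilon^2\le10^5k^4\le s$. Multiplying by $p$ shows that the total variance is also admissible. Thus Assumption 3 holds.

Let $\mathcal E$ be the event $\|B\|_F\le M$. Markov's inequality gives $\mathbb P(\mathcal E)\ge0.9$. On $\mathcal E$, every piece is $60kd$-Lipschitz, because $np\le d^2/4$. Moreover,
$$60kd\cdot D/\varepsilon=720\,dk^{3/2}\le15d^{3/2}\le d^2,$$
so Assumption 2 holds.

Let $y^\star$ equal $2k$ on $\{q_1,\dots,q_k\}$ and zero elsewhere, and let $u^\star=By^\star/M$. On $\mathcal E$, we have $\|u^\star\|\le\|y^\star\|\le2k^{3/2}$, so $(u^\star,y^\star)\in\mathcal K$. The gate pieces make $f$ nonnegative, and $f(u^\star,y^\star)=0$. An algorithm as in the theorem would therefore satisfy
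$$\mathbb P\big(f(x^{T+1})\le k/2\big)\ge0.9\cdot\tfrac23=0.6.\tag{T2.2}$$
Here and below, $x^t=(u^t,y^t)$ is query $t$. Probabilities include the random instance and are not conditioned on $\mathcal E$.

We generate all noise in advance, as independent $\mathcal N(0,k\beta^2I_p)$ vectors $\zeta_{i,r}$ and $\zeta'_t$. On the $r$-th occasion that the label belongs to gate row $i$, the response is
$$\pm\big(Me_i,\,-(b_i+\zeta_{i,r})\big),$$
with the sign of the labeled piece. Any other response at time $t$ uses the noise $\zeta'_t$. Each vector is used at most once and has a symmetric law, so this realizes the stated oracle.

### C.2 Success Requires Many Independent Passages

Say that $(u,y)$ *passes the gate* if $\|Mu-By\|_\infty\le2k$. Call a sequence of vectors *separated* if each is at distance more than $1/4$ from the span of its predecessors. Let $\mathcal W$ be the event that some $k/2$ of the $T+1$ queries pass the gate and have separated $y$-components, in time order.

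**Lemma 6.** $\mathbb P(f(x^{T+1})\le k/2)\le\mathbb P(\mathcal W)+0.1$.

*Proof.* For $j\in[k+1]$, let $f^{<j}$ be the maximum of the gate pieces, the fence pieces and $h_1,\dots,h_{j-1}$. Let $t_j$ be the first time $t\le T+1$ at which
$$f^{<j}(x^t)\le2k-j+\tfrac12,$$
or $\infty$ if there is none. Then $t_1\le\dots\le t_{k+1}$. If $f(x^{T+1})\le k/2$, all these times are finite. We need three facts.

*First*, if $t_j$ is finite, then $f^{<j}(x^{t_j})\le2k$, so this query passes the gate. The fence pieces give $y^{t_j}_l\ge-1/(2p)$ for every $l$, and $\sum_ly^{t_j}_l\le4k^2$. Hence $\|y^{t_j}\|_1\le4k^2+1\le5k^2$.

*Second*, if $t_{j+1}$ is finite, then $h_j(y^{t_{j+1}})\le2k-j-\frac12$. That is, $y^{t_{j+1}}_{q_j}\ge\frac12$.

*Third*, no piece $h_i$ with $i\ge j$ is the label of a query before $t_j$. Indeed, if $h_i$ attains the maximum, then $2k-i-y_{q_i}\ge-4kp\,y_{q_i}$. This forces $y_{q_i}\ge-\frac12$, and so $f^{<j}\le f=h_i\le2k-j+\frac12$ at that query.

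By the third fact, the runs against $f$ and against $f^{<j}$, with the same noise and internal randomness, make the same queries up to and including time $t_j$. Thus the event $\{t_j<\infty\}$ and, on that event, the subspace
$$U_j=\operatorname{span}(y^{t_1},\dots,y^{t_j})$$
are determined by variables independent of $q_j$.

Call $j\in[k]$ *bad* if $t_j<\infty$ and $q_j\in A(U_j)$. By Lemma 5, each $j$ is bad with probability at most $60k^3/p=1/20$. By Markov's inequality, more than $k/2$ indices are bad with probability at most $0.1$.

Now suppose that all $t_j$ are finite and at least $k/2$ indices are not bad. For each such $j$, the first two facts and the definition of $A(U_j)$ give $\operatorname{dist}(y^{t_{j+1}},U_j)>1/4$. The subspace $U_j$ contains $y^{t_{i+1}}$ for every $i<j$. The corresponding times $t_{j+1}$ are therefore distinct, and their queries witness $\mathcal W$. ∎

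### C.3 Independent Passages Are Unlikely

**Lemma 7.** *Under (T2.1), $\mathbb P(\mathcal W)\le0.1$.*

*Proof.* Fix $q_1,\dots,q_k$ and the internal randomness of the algorithm. Fix also a sequence $\omega$ of $T$ piece indices and a set $I\subset[T+1]$ of size $k/2$.

Consider the *simulated run* in which response $t$ is generated from piece $\omega_t$, whether or not that piece attains the maximum. Let $\mathcal W_{\omega,I}$ be the event that the simulated queries indexed by $I$ pass the gate and have separated $y$-components. The real run coincides with the simulated run for its own label sequence. Hence
$$\mathcal W\subset\bigcup_{\omega,I}\mathcal W_{\omega,I}.$$

Call row $i$ *light* if its two pieces together occur at most $k$ times in $\omega$. Since $T\le nk/2$, at least $n/2$ rows are light. The set of light rows depends only on $\omega$. Condition on the following variables:

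- all $\zeta'_t$;
- $b_i$ and all $\zeta_{i,r}$, for each row that is not light;
- the $k$ sums $b_i+\zeta_{i,1},\dots,b_i+\zeta_{i,k}$, for each light row.

These variables determine every simulated query. Given them, the light rows are independent Gaussian vectors, each with covariance
$$\Big(\frac1{\beta^2}+\frac{k}{k\beta^2}\Big)^{-1}I_p=\frac{\beta^2}2I_p.$$

If the now fixed vectors $(y^t)_{t\in I}$ are not separated, then $\mathcal W_{\omega,I}$ fails. Otherwise, take a light row $i$ and reveal $\langle b_i,y^t\rangle$ for $t\in I$ in increasing order. Given the earlier values, each is Gaussian with standard deviation at least $\beta/(4\sqrt2)$. It lies within $2k$ of $Mu^t_i$ with probability at most
$$\frac{4k}{\sqrt{2\pi}\cdot\beta/(4\sqrt2)}=\frac{16}{26\sqrt\pi}<e^{-1}.$$
Multiplying over the $k/2$ queries and the light rows gives $\mathbb P(\mathcal W_{\omega,I})\le e^{-nk/4}$.

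There are at most $(2d)^T2^{T+1}$ pairs $(\omega,I)$. By (T2.1) and $nk\ge24$,
$$\mathbb P(\mathcal W)\le2(4d)^Te^{-nk/4}\le2e^{-nk/8}\le0.1.\qquad∎$$

Lemmas 6 and 7 bound the probability in (T2.2) by $0.2$, a contradiction. Therefore $T>dk/(16\log(4d))$. No step restricted the location of the queries or the output, so Theorem 2 follows. ∎

## Appendix D. Proofs of the Corollaries

**Corollary 1.** Take $s=S$. For $1\le S\le d^2$, the minimum in Theorem 2 equals $S^{1/7}$. Enlarging $C$ ensures that $d$ is large enough for that theorem. In the same range, $d+d\sqrt S+S\le3d\sqrt S$ and $L=\mathcal O(\log d)$, so Theorem 1 gives the upper bound.

At $S=d$, a bound $\tilde{\mathcal O}(d+S)$ would be $d\,\mathrm{polylog}(d)$. This contradicts $T^\star=\Omega(d^{8/7}/\log d)$. ∎

**Corollary 2.** If $S\ge d^2$, then $d\le S$ and $d\sqrt s\le d\sqrt S\le S$. Apply Theorem 1. ∎

**Corollary 3.** We use the standard restart argument. Let $\varepsilon_r=2^{-r}GD$, and start from any $z_0\in\mathcal K$. Suppose that $f(z_r)-f(x^\star)\le\varepsilon_r$. By strong convexity, $x^\star$ lies in
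$$\mathcal K_r=\{x\in\mathcal K:\|x-z_r\|^2\le2\varepsilon_r/\alpha\}.$$
This is a convex body whose diameter $D_r$ satisfies $D_r^2\le\min\{D^2,8\varepsilon_r/\alpha\}$.

If $GD_r<\varepsilon_r/2$, set $z_{r+1}=z_r$. Otherwise, obtain $z_{r+1}$ from Theorem 1 on $\mathcal K_r$ with accuracy $\varepsilon_r/2$. In that call, $S\le32\tilde\sigma^2/(\alpha\varepsilon_r)$ and $s\le32\sigma^2/(\alpha\varepsilon_r)$.

Perform $\lceil\log_2(GD/\varepsilon)\rceil$ stages, and divide the failure probability equally among them. Every stage has $\varepsilon_r>\varepsilon$, so summing their costs gives the stated bound. ∎
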